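# The cost of missing edges and feedback loops in graph-informed two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Pathway tests such as T2-DAG replace the sample covariance by an estimate built from a database graph. These graphs are incomplete and may contain feedback loops. We ask how much power every test must lose for these two reasons.

**Results:** We consider $n$ observations on $p$ genes from a Gaussian linear structural equation model with independent errors and no eigenvalue conditions. Signal is measured by Hotelling's noncentrality parameter. Suppose the graph is acyclic with in-degree at most $d$, and up to $m$ genes each have up to $s$ unlisted parents that respect a known ordering. If $n\gtrsim d+(s+1)\log p$ and $ms^2\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the smallest uniformly detectable signal has exact order
$$\sqrt p+\frac{ms^2\log^2p}{n}.$$
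Our test attains this order without knowing $m$ and keeps its level for every covariance matrix. In particular, an acyclic graph with no missing edges gives the known-covariance rate $\sqrt p$. A graph with feedback need not. For $\log p\lesssim n=p^{o(1)}$, we construct fully known graphs of in-degree three on which every test needs signal $p^{1-o(1)}$. Up to a factor $p^{o(1)}$, one can do as well without seeing the graph.

## 1 Introduction

Graph-informed pathway analysis rests on the idea that a list of gene interactions can substitute for the samples needed to estimate a covariance matrix. This article studies when that idea is correct.

We observe independent vectors $x_i^{(1)}\sim\mathcal N_p(\mu_1,\Sigma)$, $i\le n_1$, and $x_i^{(2)}\sim\mathcal N_p(\mu_2,\Sigma)$, $i\le n_2$, and test $H_0:\mu_1=\mu_2$. Put
$$n=n_1+n_2,\qquad \theta=\sqrt{n_1n_2/n}\,(\mu_1-\mu_2),\qquad \lambda=\theta^\top\Sigma^{-1}\theta .$$
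Let $\mathcal C$ be a class of covariance matrices. Its *minimax separation* $\rho^*(\mathcal C)$ is the infimum of those $\rho$ for which some test of $H_0$ against $\lambda\ge\rho$ has maximal type I error plus maximal type II error at most $1/4$. Both maxima range over $\Sigma\in\mathcal C$. For known $\Sigma$, the separation has order $\sqrt p$ (Ingster and Suslina, 2003).

Many high-dimensional tests use the Euclidean length of $\theta$ (Bai and Saranadasa, 1996; Chen and Qin, 2010). Others use an estimated precision matrix with bounded eigenvalues (Cai, Liu and Xia, 2014). Under a bounded condition number, Euclidean tests already reach the order $\sqrt p$, so a graph can improve only constants. With an unrestricted covariance, detection in Mahalanobis distance can be much harder, as Verzelen and Arias-Castro (2017) showed for mixtures. Wang (2026) quantified the power lost to unknown covariance spikes within a class of quadratic-form tests.

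Tests that use a pathway graph were proposed by Shojaie and Michailidis (2009), Jacob, Neuvial and Dudoit (2012), and Jin and Wang (2021). The last of these, T2-DAG, is our starting point. It assumes a correctly specified directed acyclic graph (DAG) with $N_e=o(n\sqrt p)$ edges. Under further conditions, it has a normal null limit and a power guarantee on the scale $\lambda\asymp\sqrt p$. Jin and Wang examine missing edges by simulation, remove loops before analysing their data, and propose feedback loops and edge signs as extensions. They give no lower bounds.

We prove two main results.

1. **Missing edges.** We determine the minimax separation for every DAG with a prescribed budget of missing edges, in the range stated in the abstract (Theorems 1 and 2). Listed edges matter only through the in-degree. Up to logarithms, $n\sqrt p$ is instead the number of genes that may each have one *unlisted* parent before the rate $\sqrt p$ is lost.
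2. **Feedback.** When $n$ is below a small power of $p$, no extension of T2-DAG can keep the rate $\sqrt p$ on all cyclic graphs of in-degree three (Theorem 3). This holds even if every true edge is listed, all effects are activating, and the true network is a forest.

To our knowledge, these are the first minimax lower bounds for mean testing that separate acyclic, incomplete and cyclic pathway information. Earlier sample-size results for cyclic models concern estimation (Hütter and Rigollet, 2019), structure discovery (Oh, Han and Park, 2026), or boundedness of the likelihood (Drton et al., 2019). With independent errors, the threshold for a bounded likelihood depends only on the in-degree, so it does not reveal the effect found here.

Section 2 gives the test and the theorems, and Section 3 discusses their scope. All proofs are in the supplementary section.

## 2 Methods

Write $L=\log(ep)$, and let $e_j$ denote a standard basis vector. A centred observation $z$ follows the structural equation model
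$$z=Q^\top z+\epsilon,\qquad \epsilon\sim\mathcal N(0,\operatorname{diag}(r_1,\dots,r_p)),\tag{1}$$
where $r_j>0$, $Q$ has zero diagonal, and $I-Q$ is invertible. Let $q_j$ be the $j$th column of $Q$, and set $a_j=(e_j-q_j)/\sqrt{r_j}$. The variables $a_j^\top z$ are independent standard normals, so
$$\lambda=\sum_{j=1}^p(a_j^\top\theta)^2.\tag{2}$$

Let $\mathcal G$ be a directed graph with parent sets $S_j$, and let $d=\max_j|S_j|$. We use two covariance classes.

* $\mathcal C(\mathcal G)$ consists of the covariances from (1) in which each $q_j$ is supported in $S_j$. Cycles are allowed.
* Suppose $\mathcal G$ is a DAG, labelled so that $S_j\subseteq\{1,\dots,j-1\}$. Then $\mathcal C(\mathcal G,m,s)$ allows $q_j$ to be supported in $S_j\cup U_j$. The unknown sets $U_j\subseteq\{1,\dots,j-1\}\setminus S_j$ have size at most $s$, and at most $m$ of them are nonempty.

A listed edge may have coefficient zero, so both classes allow redundant edges.

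### 2.1 Acyclic pathways with missing edges

Fix $\alpha\in(0,1/2]$ and an integer $s\ge0$.

**Assumption 1.** $n\ge C_0\{d+(s+1)L\}$, for a sufficiently large constant $C_0=C_0(\alpha)$.

An orthogonal transformation of the data produces the scaled mean difference $y\sim\mathcal N(\theta,\Sigma)$, the scaled grand mean, and $n-2$ contrasts with law $\mathcal N(0,\Sigma)$, all independent. Let $\nu=\lfloor(n-2)/3\rfloor$ and $B=\lceil2/\alpha\rceil$. From disjoint sets of contrasts, form two $\nu\times p$ matrices $Z'$ and $Z$, and $B$ reference vectors $y_1^*,\dots,y_B^*$.

*Selection.* Let $\mathrm{RSS}_j(F)$ be the residual sum of squares from regressing column $j$ of $Z'$ on its columns in $F$. With $U$ ranging over subsets of $\{1,\dots,j-1\}\setminus S_j$ of size at most $s$, define
$$\hat r_j=\nu^{-1}\min_U\mathrm{RSS}_j(S_j\cup U),\qquad 
\hat U_j\in\arg\min_U\{\mathrm{RSS}_j(S_j\cup U)+\kappa\hat r_j|U|L\}.$$
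Here $\kappa$ is a constant. Put $F_j=S_j\cup\hat U_j$.

*Statistics.* For $v\in\mathbb R^p$ and disjoint sets $F,U$, let
$$H_F(v)=v_F^\top(Z_F^\top Z_F)^{-1}v_F,\qquad
u_{U|F}(v)=\frac{v_U-Z_U^\top Z_F(Z_F^\top Z_F)^{-1}v_F}{\sqrt{1+H_F(v)}}.$$
Terms involving an empty $F$ are zero. Let $V_{U|F}$ be the matrix of residual sums of squares and products from regressing $Z_U$ on $Z_F$. Define
$$T(v)=\sum_{j=1}^p\frac{u_{j|F_j}(v)^2}{\hat r_j},\qquad 
J(U|F)=\nu\,u_{U|F}(y)^\top V_{U|F}^{-1}u_{U|F}(y).$$

*Decision.* Reject $H_0$ if any of the following occurs:

* (i) $T(y)>\max_{i\le B}T(y_i^*)$;
* (ii) $J(S_j|\emptyset)>\nu$ for some nonempty $S_j$;
* (iii) $J(U|S_j)>\kappa|U|L$ for some $j$ and some $U$ disjoint from $S_j$ with $1\le|U|\le2s$.

The normalisation by $1+H_F$ comes from the step-down test of Roy (1958); see Andersson and Perlman (1998) for DAG regression models. The statistic $J$ is Rao's statistic for additional information. Calibration by reserved contrasts is also used by Wang (2026). Rules (ii) and (iii) catch shifts in regulators that are large enough to weaken $T$.

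**Theorem 1.** *There are constants $\kappa,C_0,C_1$, depending only on $\alpha$, such that the following hold for every DAG $\mathcal G$ under Assumption 1.*

*(a) The test has level at most $\alpha$ for every positive definite $\Sigma$.*

*(b) If $\Sigma\in\mathcal C(\mathcal G,p,s)$ has unlisted parent sets $U_j$, the power is at least $1-\alpha$ whenever*
$$\lambda\ge C_1\Big(\sqrt p+\frac{L^2}{n}\sum_{j=1}^p|U_j|^2\Big).$$

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $\mathcal G$ be any DAG, and let $m,s\ge1$ satisfy $ms^2\le p$ and $n\ge C_0sL$. Then*
$$\rho^*\{\mathcal C(\mathcal G,m,s)\}\ \ge\ c\Big(\sqrt p+\frac{ms^2}{n}\log^2\frac{ep}{ms^2}\Big).$$
*The bound remains true if all coefficients are known to be nonnegative.*

Take $\alpha=1/8$. Under Assumption 1 and $ms^2\le p^{1-\varepsilon}$, the two theorems give
$$\rho^*\{\mathcal C(\mathcal G,m,s)\}\asymp\sqrt p+\frac{ms^2L^2}{n},\tag{3}$$
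with constants depending only on $\varepsilon$. For all $ms^2\le p$, the bounds agree within a factor of order $L^2$.

**Remark 1.** With $s=0$, Theorem 1 and Lemma 3 give $\rho^*\{\mathcal C(\mathcal G)\}\asymp\sqrt p$ whenever $n\gtrsim d+L$. With $s=1$, this rate survives if $m\lesssim n\sqrt p/L^2$ and fails if $m/(n\sqrt p)\to\infty$. Taking $\mathcal G$ empty and $m=p$ shows that an unknown forest requires a signal of order at least $\sqrt p+p/n$.

**Remark 2.** The cost $s^2L^2/n$ per gene is $n$ times the square of the term $s\log p/n$ that arises in inference on one sparse regression coefficient (Cai and Guo, 2017). The difficulty in Theorem 2 is to make these costs add over as many as $p$ genes. Shifting separate regulators for every gene would be easy to detect. Our construction makes the genes share a small set of shifted regulators, and shows that this set stays hidden although each member has many children.

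### 2.2 Pathways with feedback loops

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. For every integer $l\ge2$ and all $n\ge C_0L$, there is a directed graph $\mathcal G$ on $p$ genes, with in-degree at most three, such that*
$$\rho^*\{\mathcal C(\mathcal G)\}\ \ge\ \frac{c\,p^{\,l/(l+1)}}{(6n)^{2l+1}}.$$
*Its strongly connected components have at most $1000\cdot9^l\binom{n+l}{l}$ genes. The bound remains true if the nonzero coefficients are known to lie in $(0,1]$ and to form an acyclic subgraph in which each gene has at most one parent.*

The next result limits the damage that feedback can do.

**Proposition 1.** *For sufficiently large absolute constants $C_0$ and $C$:*

*(a) Let $\mathcal C_d$ be the union of $\mathcal C(\mathcal G)$ over all directed graphs of in-degree at most $d$. If $n\ge C_0(d+1)L$, then $\rho^*(\mathcal C_d)\le Cp(d+1)L$.*

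*(b) Suppose each strongly connected component of $\mathcal G$, together with its parents, has at most $d^*$ genes. If $n\ge C_0(d^*+L)$, then $\rho^*\{\mathcal C(\mathcal G)\}\asymp\sqrt p$.*

Now let $p\to\infty$ with $C_0L\le n=p^{o(1)}$, for a large enough $C_0$, and restrict the in-degree to three. Since $l$ in Theorem 3 is arbitrary, we obtain the following comparison.

| Information supplied to the test | Minimax separation |
|---|---|
| An acyclic graph containing all true edges | $\asymp\sqrt p$ |
| A directed graph containing all true edges, in the worst case | $p^{1+o(1)}$ |
| No graph | $p^{1+o(1)}$ |

**Remark 3.** The construction uses chains of reciprocal edges. Such a chain can be driven from any of its genes, and the data barely reveal which one. It therefore behaves like one gene with an unknown regulator. Nearly deterministic connections also appear in the Gaussian constructions of Kelner et al. (2021), for a different purpose. We then use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here the matched mixtures are supported on the observed expression profiles of the regulators.

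## 3 Discussion

The results distinguish three defects of a database graph. Redundant edges do not change the rate as long as the graph stays acyclic and satisfies Assumption 1. Missing edges have the price (3). Feedback leaves the rate unchanged when the loops and their regulators form small modules, but modules of size $O(n^2)$ can already change it when $p$ is large enough ($l=2$ in Theorem 3). Knowing that all effects are activating removes neither loss.

These are worst-case Gaussian results, and we report no numerical study. The constants are not optimised, and the test takes time of order $p^{O(s+1)}$ times a polynomial in $n$. The covariances in Theorem 3 contain very highly correlated genes. Its bound exceeds $\sqrt p$ only for small $n$, for example $n=o(p^{1/28})$ with $l=3$.

Several questions remain open. Theorem 2 applies equally when the gene ordering is unknown, but Theorem 1 needs that ordering. We have also not determined the general rate for $ms^2>p$, or the worst-case exponent under feedback when $n$ is a fixed power of $p$.

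## Supplementary material: Proof of Theorems

Constants $c,C$ may change between lines. They depend only on $\alpha$ in the upper bounds and are absolute in the lower bounds. We use two standard facts.

* **(F1)** $\mathbb P(\chi_h^2>2h+3x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). In particular, $\mathbb P(\chi_n^2>4n)\le e^{-n/2}$.
* **(F2)** Let $V$ be Wishart with $\nu'$ degrees of freedom and a scale matrix $\Gamma$ of dimension at most $\nu'/64$. Then $\nu'\Gamma/2\preceq V\preceq2\nu'\Gamma$, except with probability $2e^{-\nu'/128}$ (Wainwright, 2019, Theorem 6.1).

### S1 Upper bounds

Throughout, $\kappa$ is chosen large first, then $C_0$, then $C_1$.

**Lemma 1.** *Let $\Sigma\in\mathcal C(\mathcal G,p,s)$, and put $\Delta_j=\operatorname{Var}(z_j\mid z_{F_j})/r_j-1$, treating $F_j$ as fixed. Under Assumption 1, with probability at least $1-\alpha/4$, for all $j$,*
$$r_j/8\le\hat r_j\le2r_j,\qquad|\hat U_j|\le C|U_j|,\qquad\Delta_j\le C|U_j|L/n.$$

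*Proof.* Fix $j$ and condition on $Z'_{S_j}$. Project the other columns onto the orthogonal complement of its column space, and use an orthonormal basis there. This leaves $\nu-|S_j|\ge\nu/2$ independent centred rows. Their covariance $\Gamma$ is the conditional covariance given $z_{S_j}$.

The projected column $j$ equals $X\beta^*+\xi$. Here $X$ holds the projected earlier columns, $\beta^*$ is supported in $U_j$, and $\xi\sim\mathcal N(0,r_jI)$ is independent of $X$. Let $P_U$ project onto the columns of $X_U$.

There are at most $p^h$ sets of size $h$. By (F1), (F2) and a union bound, there is $A=A(\alpha)$ such that, with probability at least $1-\alpha/4$, for all $j$ and all $|U|\le2s$,
$$\|P_U\xi\|^2\le Ar_j|U|L,\qquad X_U^\top X_U\succeq\nu\Gamma_{UU}/4,\qquad \nu r_j/4\le\|\xi\|^2\le2\nu r_j.$$
On this event $\nu\hat r_j\le\|\xi\|^2\le2\nu r_j$. Also, every candidate $U$ satisfies
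$$\mathrm{RSS}_j(S_j\cup U)\ge\|\xi\|^2-\|P_{U\cup U_j}\xi\|^2\ge\nu r_j/8.$$
This proves the first claim.

Let $\hat\beta$ be the least squares coefficient on $\hat U_j$, and put $f=X(\hat\beta-\beta^*)$. Comparing $\hat U_j$ with $U_j$ gives
$$\|f\|^2-2\xi^\top f+\kappa\hat r_j|\hat U_j|L\le\kappa\hat r_j|U_j|L.$$
Since $2\xi^\top f\le\|f\|^2/2+2\|P_{\hat U_j\cup U_j}\xi\|^2$, it follows that
$$\|f\|^2/2+(\kappa/8-2A)r_j|\hat U_j|L\le(2\kappa+2A)r_j|U_j|L.$$
For $\kappa\ge32A$ this proves the second claim. The third follows from
$$r_j\Delta_j\le(\hat\beta-\beta^*)^\top\Gamma(\hat\beta-\beta^*)\le4\|f\|^2/\nu.\qquad\square$$

Let $D_F=\theta_F^\top\Sigma_{FF}^{-1}\theta_F$. Let $W$ be the $(\nu+1)\times p$ matrix obtained by placing the row $y^\top$ above $Z$. Define
$$c_F=\{1+H_F(y)\}^{-1/2}\big(1,\,-y_F^\top(Z_F^\top Z_F)^{-1}Z_F^\top\big)^\top.$$
This is a unit vector determined by $W_F$, and
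$$W_F^\top c_F=0,\qquad u_{U|F}(y)=W_U^\top c_F.\tag{4}$$

**Lemma 2.** *Let $\Sigma$ be positive definite. Let $F,U$ be fixed disjoint sets with $|F|\le\nu/2-1$ and $1\le|U|\le\nu/128$. Then*
$$\mathbb EH_F(y)=\frac{|F|+D_F}{\nu-|F|-1}.$$
*Moreover, there is a variable $\chi$ such that $\chi/2\le J(U|F)\le4\chi$, except with probability $2e^{-\nu/256}$. Given $W_F$, this variable is noncentral chi-squared with $|U|$ degrees of freedom and noncentrality $(D_{F\cup U}-D_F)/\{1+H_F(y)\}$.*

*Proof.* The first claim follows from the mean of an inverse Wishart matrix.

Given $W_F$, the rows of $W_U-W_F\Sigma_{FF}^{-1}\Sigma_{FU}$ are independent normals with covariance $\Gamma=\operatorname{Cov}(z_U\mid z_F)$. The first has mean $\theta_{U|F}=\theta_U-\Sigma_{UF}\Sigma_{FF}^{-1}\theta_F$, and the others are centred. Block inversion gives $\theta_{U|F}^\top\Gamma^{-1}\theta_{U|F}=D_{F\cup U}-D_F$.

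By (4), $\chi=u_{U|F}(y)^\top\Gamma^{-1}u_{U|F}(y)$ has the stated law. Finally, apply (F2) to $V_{U|F}$, which is Wishart with scale $\Gamma$ and $\nu-|F|$ degrees of freedom. $\square$

**Proof of Theorem 1.** (a) Under $H_0$, the vectors $y,y_1^*,\dots,y_B^*$ are exchangeable given $Z,Z'$. So (i) has probability at most $1/(B+1)\le\alpha/2$. By Lemma 2, the probability of (ii) or (iii) is at most
$$p\,\mathbb P(\chi_d^2>\nu/4)+\sum_{h\ge1}p^{h+1}\mathbb P(\chi_h^2>\kappa hL/4)+2(ep)^{2s+1}e^{-\nu/256}.$$
By (F1), this is at most $\alpha/2$ for large $\kappa$ and $C_0$.

(b) *Step 1: large local shifts.* A noncentral chi-squared variable with noncentrality $x$ stochastically dominates $(\sqrt x+\zeta)^2$, where $\zeta$ is standard normal. If some $D_{S_j}>8\nu$, Lemma 2 therefore shows that (ii) occurs with probability at least $1-\alpha$.

Otherwise $\mathbb EH_{S_j}(y)\le17$ for all $j$. Suppose that some pair $(j,U)$ in (iii) has $D_{S_j\cup U}-D_{S_j}>C_2|U|L$. Markov's inequality and Lemma 2 show that (iii) occurs with probability at least $1-\alpha$, provided $C_2=C_2(\alpha,\kappa)$ is large.

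We may thus assume that, for all $j$ and all $U$ disjoint from $S_j$ with $|U|\le2s$,
$$D_{S_j}\le8\nu,\qquad D_{S_j\cup U}-D_{S_j}\le C_2|U|L.\tag{5}$$
Condition on a value of $Z'$ for which the conclusions of Lemma 1 hold. Write $H_j=H_{F_j}(y)$ and $M=L^2n^{-1}\sum_j|U_j|^2$. By (5) and Lemma 2, $\mathbb EH_j\le C$.

*Step 2: the selected regressions retain the signal.* Define $b_j$ by
$$b_j^\top z=\{z_j-\mathbb E(z_j\mid z_{F_j})\}/\sqrt{r_j},$$
and put $\delta_j=b_j-a_j$. The vector $\delta_j$ is supported in $S_j\cup U$, where $U=U_j\cup\hat U_j$. The variable $\delta_j^\top z$ has variance $\Delta_j$ and is independent of $z_{F_j}$.

In particular, $\delta_j^\top z$ is a linear function of $z_U-\mathbb E(z_U\mid z_{S_j})$. Cauchy–Schwarz, (5) and Lemma 1 give
$$(\delta_j^\top\theta)^2\le\Delta_j(D_{S_j\cup U}-D_{S_j})\le C|U_j|^2L^2/n.$$
Together with (2), this yields
$$\Lambda:=\sum_j(b_j^\top\theta)^2\ge\lambda/2-CM,\qquad\sum_j\Delta_j\le CM.\tag{6}$$

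*Step 3: a martingale decomposition.* Put $W^0=W-e_1\theta^\top$ and $c_j=c_{F_j}$. By (4), $u_{j|F_j}(y)/\sqrt{r_j}=c_j^\top Wb_j=\zeta_j+\eta_j$, where
$$\zeta_j=c_j^\top W^0a_j,\qquad \eta_j=c_j^\top W^0\delta_j+\frac{b_j^\top\theta}{\sqrt{1+H_j}}.$$
The first $j-1$ columns of $W$ determine $c_j$ and $\eta_j$. Given these columns, $\zeta_j$ is standard normal. Also, $W^0\delta_j$ is independent of $W_{F_j}$, so $c_j^\top W^0\delta_j\sim\mathcal N(0,\Delta_j)$.

With $\omega_j=r_j/\hat r_j\in[1/2,8]$, we have
$$T(y)-\sum_j\omega_j=\sum_j\omega_j\eta_j^2+\sum_j\omega_j(\zeta_j^2-1+2\zeta_j\eta_j).\tag{7}$$
The terms of the last sum are martingale differences. Its second moment is therefore
$$\sum_j\omega_j^2(2+4\mathbb E\eta_j^2)\le C(p+M+\Lambda).$$
For the first sum, $(x+x')^2\ge x^2/2-x'^2$ and Cauchy–Schwarz give, when $\Lambda>0$,
$$\sum_j\eta_j^2\ge\frac{\Lambda^2}{2\sum_j(b_j^\top\theta)^2(1+H_j)}-\sum_j(c_j^\top W^0\delta_j)^2.$$
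The denominator has mean at most $C\Lambda$, and the subtracted sum has mean at most $CM$. By the inequalities of Markov and Chebyshev, with probability at least $1-\alpha/4$,
$$T(y)-\sum_j\omega_j\ge c\Lambda-CM-C\sqrt{p+M+\Lambda}.$$

Apply (7) to each $y_i^*$, with $\theta=0$. The first sum now has mean at most $CM$. Hence, with probability at least $1-\alpha/4$,
$$\max_{i\le B}T(y_i^*)-\sum_j\omega_j\le C(\sqrt p+M).$$
By (6), these two bounds imply (i) when $\lambda\ge C_1(\sqrt p+M)$ and $C_1$ is large. The total failure probability is at most $3\alpha/4$. $\square$

**Proof of Proposition 1.** (a) Reject if $J(F|\emptyset)>\kappa(d+1)L$ for some $F$ with $1\le|F|\le d+1$. By Lemma 2 and (F1), the level is at most $1/8$ for large $\kappa$ and $C_0$.

By (2), some $j$ has $(a_j^\top\theta)^2\ge\lambda/p$. The support $F$ of $a_j$ has at most $d+1$ elements, and $a_j^\top\Sigma a_j=1$. Cauchy–Schwarz gives $D_F\ge\lambda/p$. By Lemma 2, the power is at least $7/8$ when $\lambda\ge Cp(d+1)L$.

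(b) List the components in topological order. Then $I-Q$ is block triangular, so its diagonal blocks are invertible. Each component is thus a linear function of its outside parents plus a Gaussian vector independent of all earlier components.

It follows that the regression of a gene on all earlier genes involves only its own component and that component's parents. Hence $\mathcal C(\mathcal G)\subseteq\mathcal C(\mathcal G')$ for a known DAG $\mathcal G'$ of in-degree at most $d^*$. Theorem 1 with $s=0$ gives the upper bound, and Lemma 3 below gives the lower bound. $\square$

### S2 Lower bounds

Restrict the means to $n_1\mu_1+n_2\mu_2=0$. The data are then equivalent to an $n\times p$ matrix with independent normal rows of covariance $\Sigma$. The first row has mean $\theta$, and the others are centred. We identify each gene with its column in $\mathbb R^n$.

Let $\phi$ be the standard normal density on $\mathbb R^n$, and let $\phi_a=\phi(\cdot-a)$. Then
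$$\int\phi_a\phi_{a'}/\phi=e^{a^\top a'}.\tag{8}$$
We use the standard inequalities $\mathrm{TV}^2\le\mathrm{KL}/2$, $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}^2\le\chi^2/4$ between divergences.

**Lemma 3.** *Consider two priors with $\Sigma\in\mathcal C$. Suppose the first has $\theta=0$, the second has $\lambda\ge\rho$ with probability at least $0.9$, and their data laws are within total variation $1/2$. Then $\rho^*(\mathcal C)\ge\rho$. In particular, $\rho^*(\mathcal C)\ge\sqrt p$ if $I\in\mathcal C$.*

*Proof.* The two averaged errors of any test sum to at least $1/2$. Its two maximal errors therefore sum to at least $0.4>1/4$.

For the last claim, take $\Sigma=I$ and independent uniform $\theta_j\in\{\pm p^{-1/4}\}$. Then $\lambda=\sqrt p$, and the chi-squared divergence from the null is $\cosh(p^{-1/2})^p-1\le e^{1/2}-1<1$. $\square$

**Proof of Theorem 2.** Let $K=p/(ms^2)$, and let $K_0$ be a large absolute constant. If $m<K_0^2$, then $n\ge sL$ gives
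$$\frac{ms^2}{n}\log^2(eK)\le ms\log(eK)=\sqrt{mp}\,\frac{\log(eK)}{\sqrt K}\le2K_0\sqrt p,$$
and Lemma 3 suffices. Otherwise replace $m$ by $\lfloor m/K_0\rfloor$, which only shrinks the class. It is thus enough to prove $\rho^*\ge c\,ms^2(\log K)^2/n$ when $m,K\ge K_0$.

*Step 1: the priors.* Set
$$k=\lceil m^{1/2}K^{1/8}\rceil,\qquad g=\Big\lfloor\frac p{2sk}\Big\rfloor,\qquad\beta^2=\frac{\log K}{16n},\qquad\tau^2=\frac{\log K}4,$$
with $\beta,\tau>0$. Then $sk\le2\sqrt p\,K^{-3/8}$ and $g\ge p/(4sk)$.

Call the last $m\le p/2$ genes *children*. Among the earlier genes, fix $sk$ disjoint *pools* of size $g$, indexed by pairs $(a,b)$ with $a\le s$ and $b\le k$. Choose one *hub* uniformly from each pool.

Each child has $s$ slots, filled independently. Slot $a$ is empty with probability $1/2$. Otherwise it holds the hub of pool $(a,b)$, with $b$ uniform, as a parent with coefficient $\beta$. All other coefficients are zero, and all error variances are one. The resulting covariance lies in $\mathcal C(\mathcal G,m,s)$ for every $\mathcal G$.

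The null prior has $\theta=0$. The alternative prior has $\theta_j=\tau$ at the hubs and zero elsewhere. The number $E$ of edges is binomial with parameters $ms$ and $1/2$. By (2), Cauchy–Schwarz and Chebyshev's inequality, with probability at least $0.9$,
$$\lambda\ge\frac{\beta^2\tau^2E^2}m\ge\frac{ms^2(\log K)^2}{1024\,n}.\tag{9}$$

*Step 2: a common reference law.* Let $x_{ab}$ be the centred column of hub $(a,b)$. Its observed column is $x_{ab}+\tau e_1$ under the alternative and $x_{ab}$ under the null. In both cases the children are generated from the centred columns.

Draw each $x_{ab}$ conditionally on the set $\mathcal A=\{\|x\|^2\le4n\}$, and call the resulting data laws $P_\tau$ and $P_0$. This changes each law by at most $pe^{-n/2}\le0.05$ in total variation.

Let $P_\circ$ give the children the same joint law as $P_0$ and $P_\tau$ do. Under $P_\circ$, all other columns are standard normal, independent of each other and of the children.

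By the chain rule, $\mathrm{KL}(P_\tau\|P_\circ)$ is a sum over pools. Each term is the expected divergence from $\phi^{\otimes g}$ of one pool, given the children and the preceding pools. By convexity, conditioning on more can only increase it. For pool $(a,b)$, we also condition on all other pools, all other centred hubs, and every child's choices in slots other than $a$.

*Step 3: one pool.* Subtract the contributions of those other slots from the children, and call the result $Y$. Given $x_{ab}=x$, the $m$ columns of $Y$ are independent with density
$$f_x=\frac\phi2+\frac1{2k}\sum_{b'\ne b}\phi_{\beta x_{ab'}}+\frac1{2k}\phi_{\beta x}.$$
For $x,x'\in\mathcal A$, the bound $f_{x'}\ge\phi/2$ and (8) give
$$\chi^2(f_x\|f_{x'})\le\frac{e^{\beta^2\|x\|^2}+e^{\beta^2\|x'\|^2}}{2k^2}\le\frac{K^{1/4}}{k^2}\le\frac1m.$$
Let $\bar f$ be the average of $f_{x'}^{\otimes m}$ over the truncated prior. Convexity of $t\mapsto1/t$ yields
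$$\int(f_x^{\otimes m})^2/\bar f\le(1+1/m)^m\le e\qquad(x\in\mathcal A).\tag{10}$$

Put $p_{\mathcal A}=\int_{\mathcal A}\phi\ge1/2$. The conditional density of $x_{ab}$ is
$$\psi(x)=\frac{1_{\mathcal A}(x)\,\phi(x)\,f_x^{\otimes m}(Y)}{p_{\mathcal A}\,\bar f(Y)}.$$
The hub's position in its pool is still uniform. So the pool has likelihood ratio $g^{-1}\sum_{i\le g}\psi(w_i-\tau e_1)/\phi(w_i)$ with respect to $\phi^{\otimes g}$. Under $\phi^{\otimes g}$ the summands are independent with mean one. The chi-squared divergence is therefore at most
$$\frac1g\int\frac{\psi(x)^2}{\phi(x+\tau e_1)}\,dx=\frac1g\int\Big(\frac{\psi(x)}{\phi(x)}\Big)^2e^{\tau e_1^\top x+\tau^2/2}\phi(x)\,dx.$$
By (10), its average over $Y\sim\bar f$ is at most $4e\cdot e^{\tau^2}/g=4eK^{1/4}/g$.

Summing over the pools gives
$$\mathrm{KL}(P_\tau\|P_\circ)\le\frac{16e\,(sk)^2K^{1/4}}p\le64eK^{-1/2}.$$
The same bound holds for $P_0$. For large $K_0$, both laws are within total variation $0.1$ of $P_\circ$. The two original data laws are then within $0.3$ of each other. Lemma 3 and (9) complete the proof. $\square$

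For Theorem 3, put $D=\binom{n+l}l$ and redefine $k=1000\cdot9^lD$.

**Lemma 4.** *Let $n,l\ge2$, and let $x_1,\dots,x_k$ be independent standard normal vectors in $\mathbb R^n$. With probability at least $0.99$, there is $v\in\mathbb R^k$ with $\|v\|^2\le12D/k$ such that*
$$\sum_{b=1}^kv_bP(x_b)=P(e_1)-P(0)$$
*for every polynomial $P$ of degree at most $l$.*

*Proof.* Let $\Psi(x)\in\mathbb R^D$ list the orthonormal product Hermite polynomials of degree at most $l$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\{\mathbb E(a^\top\Psi)^4\}^{1/2}\le3^l\|a\|^2$.

Oliveira (2013, Theorem 3.1) proves the following for $k$ independent copies of a vector $\Psi\in\mathbb R^D$ with $\mathbb E\Psi\Psi^\top=I$ and $\{\mathbb E(a^\top\Psi)^4\}^{1/2}\le h\|a\|^2$. With probability at least $1-\delta$, their empirical second moment matrix dominates
$$\Big(1-7h\sqrt{\{D+2\log(2/\delta)\}/k}\Big)I.$$
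Take $h=3^l$ and $\delta=0.01$. Since $D\ge6$, we get $G:=\sum_b\Psi(x_b)\Psi(x_b)^\top\succeq kI/2$.

Set $v_b=\Psi(x_b)^\top G^{-1}\{\Psi(e_1)-\Psi(0)\}$. The required identities hold, and $\|v\|^2\le2\|\Psi(e_1)-\Psi(0)\|^2/k$.

The univariate orthonormal Hermite polynomials satisfy $|h_i(0)|\le1$ and Cramér's inequality $|h_i(x)|\le1.09e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). So each coordinate of $\Psi(e_1)-\Psi(0)$ has absolute value at most $2.4$, which gives the norm bound. $\square$

**Proof of Theorem 3.** If $(6n)^{2l+1}>\sqrt p$, the empty graph and Lemma 3 suffice. Assume the reverse inequality. Since $D\le(n+1)^l$ and $n\ge C_0$ is large, we have $27^lD^2\le(6n)^{2l}$ and $k\le p/4$.

*Step 1: the graph.* Take $k$ source genes and $t=\lfloor p/k\rfloor-1\ge p/(2k)$ modules of $k$ genes each. Leave any remaining genes isolated. Within each module, join genes $b$ and $b+1$ in both directions. Add an edge from source $b$ to gene $b$ of every module. The in-degrees and component sizes are as stated.

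The sources have independent standard normal columns $X=(x_1,\dots,x_k)$. Set
$$\beta^2=\frac{p^{-1/(l+1)}}{4n},\qquad\sigma^2=\frac1{100np},\qquad\gamma=\frac1{1000\sqrt{kD}},$$
with $\beta,\sigma>0$.

In each module, one gene is the *root* and has error variance one. Every other gene has its neighbour toward the root as its only parent, with coefficient one and error variance $\sigma^2$. We use three types of module.

* *Driven from $b$:* gene $b$ is the root and has source $b$ as a parent, with coefficient $\beta$.
* *Idle:* gene 1 is the root and has no parent.
* *Shifted:* the module has the idle covariance, and $\theta_j=\beta$ on all its genes.

Outside shifted modules, $\theta_j=0$. The coefficients satisfy the restrictions in the theorem. In (2), only the roots of shifted modules contribute. Thus $\lambda$ equals $\beta^2$ times the number of shifted modules.

*Step 2: a module acts as one gene.* Let a module have columns $o_1,\dots,o_k$ and root $b$. These columns are equivalent to $o_1$ together with the increments $\zeta_a=(o_{a+1}-o_a)/\sigma$. For every module type, the increments are independent standard normal vectors, independent of $(X,o_b)$.

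Given $X$ and the increments,
$$o_1\sim\mathcal N\Big(\mu-\sigma\sum_{a<b}\zeta_a,\ I\Big),$$
where $\mu$ is $\beta x_b$, $0$ or $\beta e_1$ according to the type. Omitting the sum in all modules costs at most $np\sigma^2/2$ in Kullback–Leibler divergence. It therefore changes the data law by at most $0.05$ in total variation, uniformly over the types.

After this change the increments carry no information. We may regard the data as $X$ together with one $\mathcal N(\mu,I)$ column for each module.

*Step 3: the priors.* Draw $w_1,\dots,w_k$ independently with density $8k\sin^2(4\pi kw)$ on $[0,1/(4k)]$. Given $w$, choose the module types independently. Under both priors, a module is driven from $b$ with probability $w_b$. Under the alternative prior only, it is shifted with probability $\gamma$. Otherwise it is idle.

Given $X$ and $w$, a module's column has density
$$f_w=\phi+\sum_bw_b(\phi_{\beta x_b}-\phi)$$
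under the null. Under the alternative its density is
$$g_w=f_w+\gamma(\phi_{\beta e_1}-\phi)\ge\phi/2.$$

We have $t\gamma\ge cp/(27^lD^2)\ge cp/(6n)^{2l}$. This is at least $6cn\sqrt p$, which exceeds $40$ for large $C_0$. By Chebyshev's inequality, with alternative probability at least $0.9$,
$$\lambda\ge\frac{\beta^2t\gamma}2\ge\frac{c\,p^{l/(l+1)}}{(6n)^{2l+1}}.\tag{11}$$

*Step 4: a change of weights absorbs the shift.* With probability at least $0.98$, the conclusion of Lemma 4 holds and all $\|x_b\|^2\le4n$. Fix such an $X$ and the corresponding $v$. Taking $P=1$ shows that $\sum_bv_b=0$. Hence
$$g_w-f_{w+\gamma v}=\gamma\int\phi_a\,d\Upsilon(a),\qquad\Upsilon=\delta_{\beta e_1}-\delta_0-\sum_bv_b\delta_{\beta x_b},$$
where $\delta_a$ now denotes a point mass.

The signed measure $\Upsilon$ annihilates polynomials of degree at most $l$. Its total absolute mass is at most $2+\sqrt{12D}\le6\sqrt D$. Any two points $a,a'$ of its support satisfy $|a^\top a'|\le4n\beta^2=p^{-1/(l+1)}$. By (8),
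$$\int\frac{(g_w-f_{w+\gamma v})^2}{g_w}\le2\gamma^2\iint\sum_{i>l}\frac{(a^\top a')^i}{i!}\,d\Upsilon(a)\,d\Upsilon(a')\le\frac{72\gamma^2D}p\le\frac{10^{-4}}p.$$
Since $t\le p$, it follows that
$$\mathrm{TV}\big(f_{w+\gamma v}^{\otimes t},g_w^{\otimes t}\big)\le0.01\tag{12}$$
whenever $w$ and $w+\gamma v$ both lie in the support of the prior.

The square root of the density of $w_b$, extended by zero, is absolutely continuous. Its derivative has $L^2$ norm $4\pi k$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the prior of $w$ and its translate by $\gamma v$ are within total variation
$$4\pi k\gamma\|v\|\le4\pi\sqrt{12}/1000<0.05.$$

We can therefore couple two draws $w,w'$ from the prior so that $w'=w+\gamma v$ with probability at least $0.95$. By (12), the null and alternative mixtures, given this $X$, are within $0.06$. Only the coupling depends on $X$; the priors do not.

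The law of $X$ is the same under both priors. Adding $0.02$ for exceptional $X$ and $0.05$ for each use of Step 2, the original data laws are within total variation $0.18$. Lemma 3 and (11) complete the proof. $\square$
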